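# The Price of Superefficiency near the Local Asymptotic Minimax Bound for Asymmetric Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real parameter under local asymptotic normality, Hájek and Takagi showed that an estimator attaining the minimax bound is equivalent to a shifted efficient estimator. We determine what remains when the bound is exceeded by a small amount ε. For every nonmonotone bowl-shaped loss of growth $e^{o(z^2)}$, a small deviation η occurring with small probability τ costs an excess risk of exact order $\tau^2\eta^4$. In contrast, the largest possible gain in risk at one point has no universal order. It is of order $\varepsilon^{1/2}$ for LINEX loss, $(\varepsilon\log(1/\varepsilon))^{1/2}$ for squared error and $\varepsilon^{1/3}$ for linear loss, and we find all three constants. For convex losses in this class, the order is $\varepsilon^{1/2}$ exactly when a kernel derived from the loss tiles the line with a weight measure that has an atom. Sharpness is proved in the normal location model.

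*Key words and phrases.* Local asymptotic minimax bound, asymmetric loss, superefficiency, constrained risk, tiling.

## 1. Introduction

Under local asymptotic normality (LAN), Hájek (1972) obtained a minimax bound for symmetric losses and a necessary condition for attaining it. Takagi (1994) carried both over to asymmetric losses. The bound becomes $r=\min_\beta E\ell(\beta+Z)$, with $Z$ normal, and an estimator attaining it must agree asymptotically with the efficient one shifted by the minimizer $\beta_0$. In particular, it cannot be superefficient. Takagi's Lemma 3.1, on which this rests, is qualitative. So is its extension to mixed normal limits by Bhattacharya and Basu (2006).

We ask how far these conclusions can be strengthened. First, we find the exact order of the excess risk forced in that lemma, and under a nonvanishing condition its constant. Second, we study the largest amount $S(\varepsilon)$ by which the risk at one point can fall below $r$ when the maximal risk is at most $r+\varepsilon$. As $\varepsilon\to0$ we obtain the following.

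| Loss | $S(\varepsilon)$ |
|---|---|
| LINEX, $c_2(e^{c_1z}-c_1z-1)$ | $\sim(8c_2\varepsilon)^{1/2}$ |
| squared error | $\sim\pi^{-1}\{2r\varepsilon\log(1/\varepsilon)\}^{1/2}$ |
| $c_1z_+^2+c_2z_-^2$ with $c_1\ne c_2$ | $\asymp\varepsilon^{2/5}$ |
| linear, $c_1z_++c_2z_-$ | $\sim(9r^2\varepsilon/4)^{1/3}$ |

Asymmetry enters the minimax bound only through a shift. Yet an arbitrarily small asymmetry of squared error can change the order of $S$, in either direction.

For squared error, $S$ is the trade-off of Hodges and Lehmann (1952) and Bickel (1983), which is the closest earlier work. Bickel also examined the limit $\varepsilon\to0$. To our knowledge, the existing results identify the exponent $1/2$ but not the logarithmic factor or the constant. The constrained risk inequalities of Brown and Low (1996), and of Duchi and Ruan (2018) for general losses, compare two parameter points and are designed for large gains.

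Our proofs borrow the diffuse prior method of Blyth (1951), the monotone rearrangement of Karlin and Rubin (1956), an inequality of Sz.-Nagy (1941), and the classical extremal property of the Fejér kernel. The forms needed are proved below.

Section 2 fixes notation and assumptions, and Section 3 gives the lemmas. The general theorems are in Section 4. Linear, LINEX and power losses are treated in Section 5.

## 2. Notation and assumptions

Let $P_{n,h}$ be the law of the data at the real parameter $t+h/\sqrt n$, and put $P_n=P_{n,0}$. We assume LAN: for each $h$,
$$\log(dP_{n,h}/dP_n)=h\Delta_n-\gamma^2h^2/2+o_{P_n}(1),\qquad \mathcal L(\Delta_n\mid P_n)\to N(0,\gamma^2).$$
We take $\gamma=1$. The general case follows on replacing $\ell(z)$ by $\ell(z/\gamma)$.

**Assumption A** (in force throughout).

- (A1) $\ell$ is lower semicontinuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $\ell(0)=0$.
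- (A2) $\ell(z)e^{-bz^2}$ is bounded for every $b>0$.
- (A3) $\ell$ is not almost everywhere equal to a monotone function.

**Assumption B** (used only where stated). $\ell$ is locally absolutely continuous, and $\ell'(z)e^{-bz^2}$ is bounded for every $b>0$.

Convex losses satisfying Assumption A satisfy Assumption B.

In the limit experiment we observe $X\sim N(\theta,1)$. Estimators $\delta$ may be randomized and may take the values $\pm\infty$, where $\ell$ is given its limits. Define measures by $\ell(z)=\lambda_+[0,z)$ for $z>0$ and $\ell(z)=\lambda_-(z,0]$ for $z<0$, and put $\lambda=\lambda_+-\lambda_-$. The risk is
$$R(\theta,\delta)=\int P_\theta(\delta>\theta+z)\,\lambda_+(dz)+\int P_\theta(\delta<\theta+z)\,\lambda_-(dz).\tag{2.1}$$

Let $\phi,\Phi$ be the standard normal density and distribution function. By Lemma A.1, $g(\beta)=E_0\ell(\beta+X)$ has a unique minimizer $\beta_0$, and
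$$c:=g''(\beta_0)=\int|z|\,\phi(z-\beta_0)\,|\lambda|(dz)>0.\tag{2.2}$$
Put $r=g(\beta_0)$ and $G(y)=g(\beta_0+y)-r$. Call $\delta$ *ε-minimax* if $\sup_\theta R(\theta,\delta)\le r+\varepsilon$, and define
$$S(\varepsilon)=\sup\{r-R(0,\delta):\delta\text{ is }\varepsilon\text{-minimax}\},$$
$$\alpha(\eta,\tau)=\inf\{\sup_\theta R(\theta,\delta)-r:\ P_0(|\delta-X-\beta_0|>\eta)>\tau\}.$$

We always write
$$a=(2\varepsilon/c)^{1/2},\qquad m=2ca=(8c\varepsilon)^{1/2},\qquad\omega(\theta)=(1+\theta^2)^{-1}.$$
Unless stated otherwise, limits are as $\varepsilon\to0$. Constants $C$ and terms $o(1)$ may depend on $\ell$ and on fixed auxiliary choices, but not on $\theta$ or the estimator. We write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ and $\psi_w(x)=\psi(x/w)/w$.

Let $k(dz)=\phi(z-\beta_0)\lambda(dz)$. Its total mass is $g'(\beta_0)=0$. Hence $\kappa(z)=k(z,\infty)$ is nonnegative, and $\int\kappa=c$. When $k$ has a density, we denote it by $k(z)$. Set
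$$Ku(\theta)=\int u(\theta+z)\,k(dz),\qquad Lh(\theta)=\int h(\theta+z)\kappa(z)\,dz,\qquad H(\xi)=\int e^{i\xi z}k(dz).$$
Then $Kv=Lv'$, and $K$ has Fourier multiplier $H$. Let $\mathcal V$ be the space of functions $Lh$, where $h$ is a real Schwartz function plus a multiple of $\omega$.

If $x(s)=s-\beta_0-u(s)$ is nondecreasing, define the estimator $\delta_u=\inf\{s:x(s)\ge X\}$. When $u$ or $\ell$ is continuous, (2.1) shows that $R(\theta,\delta_u)-r$ equals
$$e_u(\theta)=\int\{\Phi(\beta_0-z+u(\theta+z))-\Phi(\beta_0-z)\}\,\lambda(dz).\tag{2.3}$$
Put $Qu(\theta)=\int u(\theta+z)^2e^{-z^2/4}|\lambda|(dz)$. For $|u|,|v|\le1$, Taylor's formula and the Cauchy–Schwarz inequality give
$$|e_u-Ku|\le C\,Qu,\qquad |e_{u+v}-e_u-e_v|\le C\|v\|_\infty(Qu)^{1/2}.\tag{2.4}$$

## 3. Preliminary lemmas

For an ε-minimax $\delta$, put $D(\theta)=r+\varepsilon-R(\theta,\delta)\ge0$ and
$$\sigma(s,y)=P(\delta>s\mid X=s-\beta_0-y)-1\{y<0\},\qquad W(s)=\int_{-1}^1|\sigma(s,y)G'(y)|\,dy.$$
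Note that $|\sigma|\le1$ and $y\sigma\ge0$. The function $D$ measures saved risk, and $W$ measures the deviation of $\delta$ from $X+\beta_0$. The first lemma bounds their sum.

**Lemma 3.1.** *For all $s_0$ and each fixed $\rho>0$,*
$$\int e^{-a|s-s_0|}(D+W)\,ds\le Cm,\qquad\int_{-\rho}^{\rho}(D+W)\,ds\le(1+o(1))m.$$

*Proof.* By translation we may take $s_0=0$. Put $\pi_a(\theta)=e^{-a|\theta|}$ and
$$q_s(y)=\int\phi(z-\beta_0-y)\frac{\pi_a(s-z)}{\pi_a(s)}\,\lambda(dz),\qquad I(s)=\int\sigma(s,y)q_s(y)\,dy.$$
Subtract (2.1) for $X+\beta_0$ from (2.1) for $\delta$, integrate against $\pi_a$, and substitute $s=\theta+z$. The countably many atoms of $\delta$ do not contribute. Fubini's theorem applies because the absolute integral is at most $\int(R+r)\pi_a$. Since $\varepsilon\int\pi_a=m/2$, we obtain
$$\int\pi_a(D+I)\,ds=m/2.\tag{3.1}$$

By (2.2), for $|y|\le1$,
$$|q_s(y)-G'(y)|\le\int\phi(z-\beta_0-y)(e^{a|z|}-1)\,|\lambda|(dz)\le a(c+Ca+C|y|).\tag{3.2}$$
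Also $G'(y)/y\ge1/C$ on this range, and $G'(y)=cy+O(y^2)$.

The function $q_s(y)/\phi(\beta_0+y)$ is increasing, because $z\lambda(dz)\ge0$. Thus $\{y:yq_s(y)<0\}$ is empty or is an interval with endpoint $0$. By (3.2) its length is at most $(1+o(1))a$, and on it $|q_s(y)|\le c(a-|y|)+O(a^2)$. Consequently
$$I(s)\ge-(1+o(1))\varepsilon.\tag{3.3}$$
Since $\sigma q_s\ge0$ for $|y|>1$, we also have, for $0<\zeta<1$,
$$I(s)\ge\int_{-1}^1|\sigma|(|G'|-Ca)\,dy\ge(1-\zeta)W(s)-Ca^2/\zeta.\tag{3.4}$$

The first assertion follows from (3.1) and (3.4) with $\zeta=1/2$. For the second, use (3.4) with $\zeta=\sqrt a$ on $[-\rho,\rho]$, and (3.3) elsewhere. □

**Lemma 3.2.** *For small ε, the risk of any ε-minimax estimator is everywhere at least that of some $\delta_u$ with the following properties, where $D$ now refers to $\delta_u$:*
$$\|u\|_\infty\le Cm^{1/3},\qquad\int e^{-a|s-s_0|}(D+u^2)\le Cm,\qquad\int_{-\rho}^\rho\Big(D+\frac c2u^2\Big)\le(1+o(1))m.\tag{3.5}$$
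*If $\ell$ is continuous, the integral of $|Ku|$ over any unit interval is at most $Cm$.*

*Under Assumption B, for any fixed even Schwartz function $\varrho$ with $\hat\varrho=1$ on $[-1,1]$ and all $0<w\le1$,*
$$|D+Ku|\le Cm,\qquad\|Ku-\varrho_w*Ku\|_\infty^2\le Cm\int_{|\xi|\ge1/w}(|H|^2+|H'|^2)\,d\xi.\tag{3.6}$$

*Proof.* Define $x(s)\in[-\infty,\infty]$ by $P_s(\delta\le s)=P_s(X\le x(s))$. The Neyman–Pearson lemma gives
$$P_\theta(\delta>s)\ge P_\theta(X>x(s))\quad(\theta\le s),\qquad P_\theta(\delta\le s)\ge P_\theta(X\le x(s))\quad(\theta\ge s).$$
The second inequality shows that $x$ is nondecreasing. It also gives $P_\theta(\delta<s)\ge P_\theta(X\le x(s-))$ for $\theta\ge s$.

Put $u(s)=s-\beta_0-x(s)$. The event $\delta_u>s$ implies $X>x(s)$, and $\delta_u<s$ implies $X\le x(s-)$. By (2.1), $\delta_u$ has no larger risk than $\delta$.

For $\delta_u$ and almost every $s$, $W(s)$ is the value of $G$ at $u(s)$ truncated to $[-1,1]$. If $|u(s_0)|\ge b$ with $b\le1$, monotonicity of $x$ gives $|u|\ge b/2$ on an adjacent interval of length $b/2$. Lemma 3.1 then yields $b^3\le Cm$, and (3.5) follows.

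For continuous $\ell$ we have $D=\varepsilon-e_u$. By (3.5), $Qu$ has integral at most $Cm$ on unit intervals, and under Assumption B it is at most $Cm$ everywhere. Together with (2.4), this proves the assertions on $|Ku|$ and $|D+Ku|$.

Finally,
$$(Ku-\varrho_w*Ku)(\theta)=\int u(\theta+z)(k-\varrho_w*k)(z)\,dz.$$
Apply the Cauchy–Schwarz inequality with weight $\omega$, then (3.5) and Plancherel's theorem. □

The next lemma gives the converse constructions. A slight shrinkage cancels a local increase in risk of total size less than $m$, provided its profile lies in $\mathcal V$.

**Lemma 3.3.** *Let $f\in\mathcal V$ and $|\int f|<2c$.*

*(i) There are a smooth $v$, bounded together with its derivatives, and $\zeta>0$ such that, for small ε,*
$$e_{av}\le\varepsilon-af-\zeta a\omega.$$

*(ii) Let $\ell$ be continuous. Suppose that $u=u_\varepsilon$ tends uniformly to zero, that $bs-u(s)$ is nondecreasing for a fixed $b<1$, and that*
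$$Qu\le Cm\,\omega^2,\qquad e_u\le af+o(a)\omega.$$
*Then $\delta_{u+av}$ is ε-minimax for small ε, and $S(\varepsilon)\ge-e_u(0)-Cm$.*

*Proof.* Write $f=Lh$, so that $|\int h|<2$. Choose $\zeta_1>0$ with $|\int(h+\zeta_1\omega)|<2$. Let $v'=-h-\zeta_1\omega$ and $v(\infty)=-v(-\infty)$. Then $|v(\pm\infty)|<1$.

The inequality $\omega(\theta+z)\ge\omega(\theta)\omega(z)/2$ gives
$$L\omega\ge\omega/C.\tag{3.7}$$
Hence $Kv\le-f-\zeta_1\omega/C$.

For a constant function $y$ we have $e_y-Ky=G(y)$. Comparing $av$ with the constants $av(\pm\infty)$ in (2.3) gives
$$|e_{av}(\theta)-aKv(\theta)-G(av(\pm\infty))|\le Ca^2\int|v(\theta+z)-v(\pm\infty)|e^{-z^2/4}|\lambda|(dz).$$
The integral is bounded and tends to zero as $\theta\to\pm\infty$. Moreover $G(av(\pm\infty))/\varepsilon\to v(\infty)^2<1$. Therefore $e_{av}\le aKv+\varepsilon+Ca^2\omega$, which proves (i).

In (ii), $s-u(s)-av(s)$ is increasing for small ε. By (2.4),
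$$e_{u+av}\le e_u+e_{av}+Ca^{3/2}\omega.$$
Both conclusions now follow from (i). □

**Lemma 3.4.** *Let $F$ be continuous, with $F/\omega\to0$ at infinity. Then $F\le f$ for some $f\in\mathcal V$. If $H$ has no real zero other than $0$, then $\int f$ can be made arbitrarily close to $\int F$.*

*Proof.* The first claim follows from (3.7). In the second case the multiplier $H(\xi)/(i\xi)$ of $L$ is smooth and never vanishes. Thus $\mathcal V$ contains every real Schwartz function with compactly supported Fourier transform. Choose one within $\zeta\omega$ of $F$, add $C\zeta L\omega$, and let $\zeta\to0$. □

## 4. Main theorems

**Theorem 4.1.** *Let Assumption A hold.*

*(i) Uniformly over ε-minimax estimators and $0<\eta\le1$,*
$$P_0(|\delta-X-\beta_0|\ge\eta)\le\frac{(2+o(1))(c\varepsilon/\pi)^{1/2}}{\min\{G(\eta),G(-\eta)\}}.\tag{4.1}$$

*(ii) As $\eta,\tau\to0$,*
$$\Big(\frac{\pi c}{16}+o(1)\Big)\tau^2\eta^4\le\alpha(\eta,\tau)\le C\tau^2\eta^4.$$
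*If $H$ has no real zero other than $0$, then $\alpha(\eta,\tau)\sim\pi c\tau^2\eta^4/16$.*

*Proof.* Let $V=\delta-X-\beta_0$. For $0<y<\eta$,
$$|\sigma(x+\beta_0\pm y,\pm y)|\ge P(\pm V\ge\eta\mid X=x).$$
Multiply by $\phi(x)|G'(\pm y)|$ and integrate. This gives
$$\min_\pm G(\pm\eta)\,P_0(|V|\ge\eta)\le\int W(s)\max_{|y|\le1}\phi(s-\beta_0-y)\,ds.$$
Use the second bound of Lemma 3.1 on a large interval and the first bound outside it. The right side is then at most $(1+o(1))\phi(0)m$. This proves (i) and the lower bound in (ii).

For the upper bound, fix $\zeta>0$. Choose a smooth compactly supported $\psi\ge0$ with
$$\int\psi(s)\phi(s-\beta_0)\,ds>1,\qquad\int\psi<(1+\zeta)\sqrt{2\pi}.$$
The function
$$F(\theta)=\int\ell(z)\,\partial_z^2\{\psi(\theta+z)\phi(z-\beta_0)\}\,dz$$
is continuous and rapidly decreasing, and $\int F=c\int\psi$. Take a majorant $f$ from Lemma 3.4 and a constant $B>\int f/(2c)$. If $H$ has no nonzero real zero, we can take $B=(1+\zeta)\sqrt{\pi/2}$.

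Put $\eta_1=(1+\zeta)\eta$ and define ε by $a=B\tau\eta_1^2/2$. Let $v$ come from Lemma 3.3(i), applied to $f/B$. With probability $\tau\psi(\delta_{av})$, add $\eta_1$ with a fair random sign to $\delta_{av}$.

The density of $\delta_{av}$ is
$$p_\theta(s)=\phi(s-\beta_0-av(s)-\theta)(1-av'(s)).$$
The modification adds to it $\tau/2$ times the central second difference of $\psi p_\theta$ with step $\eta_1$. By Taylor's formula and (A2), the risk increases by
$$\tfrac12\tau\eta_1^2\{F+o(1)\omega\}\le af/B+o(a)\omega.$$
The new estimator is therefore ε-minimax.

For small $\eta$ and $\tau$, the modification has $P_0$-probability greater than $\tau$. When it occurs, $|V|\ge\eta_1-Ca>\eta$. Hence $\alpha(\eta,\tau)\le\varepsilon=cB^2\tau^2\eta_1^4/8$. Letting $\zeta\to0$ gives the last assertion. □

Call a positive measure $\nu$ a *tiling measure* if
$$\int\kappa(s-\theta)\,\nu(d\theta)=c\quad\text{for almost every }s.$$
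Lebesgue measure is always one. Integrating the identity shows that tiling measures have uniformly bounded mass on unit intervals. Let $A$ be the supremum of $\nu\{0\}$ over all tiling measures.

**Theorem 4.2.** *Let Assumption A hold.*

*(i) For small ε, $C^{-1}\varepsilon^{1/2}\le S(\varepsilon)\le C\varepsilon^{1/6}$. If $\ell$ is convex, then $S(\varepsilon)\le C\varepsilon^{1/3}$.*

*(ii) If Assumption B also holds, then, with $1/0=\infty$,*
$$\lim_{\varepsilon\to0}\frac{S(\varepsilon)}{(8c\varepsilon)^{1/2}}=\frac1A.$$

*Proof.* Put $S_*=\liminf S(\varepsilon)/m$. Let $f\in\mathcal V$ be nonnegative and nonzero. Apply Lemma 3.3(i) to multiples of $f$ with integral just below $2c$. This gives
$$f(0)\le S_*\int f.\tag{4.2}$$
The choice $f=L\omega$ shows that $S_*>0$.

For the upper bounds it suffices to consider the estimators of Lemma 3.2. They satisfy $|\delta_u-X-\beta_0|\le Cm^{1/3}$, so (2.1) gives $R(0,\delta_u)\ge r-Cm^{1/3}$.

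Suppose next that Assumption B holds and $|H|+|H'|\le C|\xi|^{-p}$ for $|\xi|\ge1$, where $p\ge1$. Lemma 3.2 gives $|\varrho_w*Ku|\le Cm/w$, and hence
$$S(\varepsilon)\le C(m/w+m^{1/2}w^{p-1/2})\qquad(0<w\le1).\tag{4.3}$$
For convex $\ell$, both $k(z)$ and $zk(z)$ have bounded variation. We can then take $p=1$ and $w=m^{1/3}$. This completes (i).

*Lower bound in (ii).* We may assume $S_*<\infty$. By (4.2), the functional
$$T(f)=\int f-f(0)/S_*$$
is positive on $\mathcal V$. By (3.7), every continuous function of order $O(\omega)$ has a majorant in $\mathcal V$. The M. Riesz extension theorem therefore extends $T$ to a positive functional on all such functions.

On compactly supported functions, $T$ is integration against a positive measure $\nu_1$. Positivity makes $T$ continuous in the norm $\|f/\omega\|_\infty$, so this representation holds whenever $f/\omega\to0$ at infinity.

Let $\nu$ be $\nu_1$ plus a mass $1/S_*$ at zero. Then $\int Lh\,d\nu=c\int h$ for every Schwartz function $h$. Thus $\nu$ is a tiling measure, and $A\ge1/S_*$.

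*Upper bound in (ii).* Let $\nu$ be a tiling measure. Differentiating its defining identity gives $\int k(s-\theta)\nu(d\theta)=0$ almost everywhere. Put
$$c_\nu(s)=\int(s-\theta)k(s-\theta)\,\nu(d\theta)=\int|s-\theta|\,|k(s-\theta)|\,\nu(d\theta).$$
Since $|\pi_a(\theta+z)/\pi_a(\theta)-1|\le e^{a|z|}-1$, the tiling identity and (2.2) imply
$$\int\pi_a\,d\nu\sim2/a,\qquad\int\pi_ac_\nu\,ds\sim2c/a.$$

Take $u$ as in Lemma 3.2. With $s=\theta+z$, the braces in (2.3) equal
$$\phi(z-\beta_0)\{u(s)+\tfrac12(z-\beta_0)u(s)^2\}+O(|u(s)|^3e^{-z^2/4}).$$
Integrating first in $\theta$ for fixed $s$, we find
$$\int e_u\pi_a\,d\nu\ge\int\pi_a\Big\{c_\nu\Big(\frac{u^2}2-a|u|\Big)-C(a^2|u|+au^2+|u|^3)\Big\}ds.$$
Now $u^2/2-a|u|\ge-a^2/2$, and the error terms contribute $o(m)$ by (3.5). The right side is thus at least $-(1+o(1))m/2$. Therefore
$$\nu\{0\}D(0)\le\int(\varepsilon-e_u)\pi_a\,d\nu\le(1+o(1))m.$$
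Taking the supremum over estimators, and then over $\nu$, proves (ii). □

**Corollary 4.3.** *Assume LAN with $\gamma=1$ and Assumption A. Suppose that, for every $h$,*
$$\limsup_nE_{n,h}\,\ell(\sqrt n(T_n-t)-h)\le r+\varepsilon.$$
*Then*
$$\liminf_nE_{n,0}\,\ell(\sqrt n(T_n-t))\ge r-S(\varepsilon),$$
*and $\limsup_nP_n(|\sqrt n(T_n-t)-\Delta_n-\beta_0|\ge\eta)$ obeys the bound (4.1).*

*Proof.* Every subsequence has a further subsequence along which $(\sqrt n(T_n-t),\Delta_n)$ converges in law under $P_n$, in $[-\infty,\infty]\times\mathbb R$. The conditional law of the first limit coordinate given the second defines an estimator $\delta$. By Le Cam's third lemma, the limit under $P_{n,h}$ is the law of $(\delta,X)$ at $\theta=h$. Lower semicontinuity shows that $\delta$ is ε-minimax. Both claims follow from the portmanteau theorem. □

**Remark 4.4.** For a sample from $N(\theta,1)$, the estimator $t+n^{-1/2}\delta(\sqrt n(\bar X_n-t))$ reproduces the whole risk function of $\delta$ for every $n$. Our sharp bounds therefore cannot be improved under LAN, even if the risk is constrained on the entire parameter space.

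**Remark 4.5.** Formula (3.11) of Takagi (1994) already suggests a lower bound of order $\eta^6$ for $\alpha(\eta,\eta)$. Theorem 4.1 shows that this order is best possible for every loss satisfying Assumption A.

## 5. Examples

### 5.1. Linear loss function

**Proposition 5.1.** *Let $\ell(z)=c_1z_++c_2z_-$ with $c_1,c_2>0$. Then*
$$S(\varepsilon)\sim(9r^2\varepsilon/4)^{1/3}\quad(\varepsilon\to0),\qquad\alpha(\eta,\tau)\sim\pi r\tau^2\eta^4/16\quad(\eta,\tau\to0).$$

*Proof.* Here $g''=(c_1+c_2)\phi$ and $c=r$. Continuing $g'$ analytically gives
$$e^{\xi^2/2-i\beta_0\xi}H(\xi)=g'(\beta_0+i\xi)=ic\int_0^\xi e^{s^2/2-i\beta_0s}\,ds.$$
This is nonzero for real $\xi\ne0$. That is clear if $\beta_0=0$. Otherwise, for $\xi>0$, multiply the integral by $\beta_0e^{i\beta_0\xi}$. After integration by parts, the imaginary part is
$$1-\cos\beta_0\xi+\int_0^\xi se^{s^2/2}\{1-\cos\beta_0(\xi-s)\}\,ds>0.$$
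Theorem 4.1 now gives the assertion on $\alpha$.

The density $k$ jumps by $c$ at zero. Elsewhere its derivative is $-k_1$, where $k_1(z)=(z-\beta_0)k(z)$ and $\int k_1=c$.

*Upper bound for $S$.* Take $u$ from Lemma 3.2. For a suitable $C$, the function $F=Cm-Ku$ satisfies $D\le F\le D+2Cm$. Almost everywhere,
$$F'(\theta)=cu(\theta)-\int u(\theta+z)k_1(z)\,dz=cu(\theta)+O(\sqrt m).$$
For fixed $\rho\le1$, (3.5) gives
$$\int_{-\rho}^\rho\Big(F+\frac{F'^2}{2c}\Big)\le(1+C\sqrt\rho+o(1))m,$$
with $C$ independent of $\rho$.

The integrand is at least $(2F/c)^{1/2}|F'|$. Each half of $[-\rho,\rho]$ contains a point where $F\le Cm/\rho$. Integrating from these two points to zero yields
$$\tfrac43(2/c)^{1/2}F(0)^{3/2}\le(1+C\sqrt\rho+o(1))m.$$
Since $\rho$ is arbitrary, $S(\varepsilon)^3\le(1+o(1))9c^2\varepsilon/4$.

*Lower bound for $S$.* Fix $0<b<1$ and put
$$w=(3a)^{1/3},\qquad U(s)=\tfrac b2(w-|s|)_+^2,\qquad u=U'.$$
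Then $bs-u(s)$ is nondecreasing, $Qu\le Cm\omega^2$, and $\int(U+u^2/2)=(b+b^2)a$. Expanding (2.3) and integrating its linear term by parts, we get
$$e_u(\theta)=-cU(\theta)+\int(U+u^2/2)(\theta+z)\,k_1(z)\,dz+O(w^4)\omega(\theta).$$

The integral is at most $(b+b^2)a\sup_{|z+\theta|\le w}k_1(z)$. The function $k_1$ decreases rapidly and has at most one discontinuity. For small $w$, this bound is therefore at most $aF_1(\theta)$, where $F_1$ is fixed, continuous and rapidly decreasing, with $0<\int F_1<2c$.

Lemmas 3.4 and 3.3(ii) give $S(\varepsilon)\ge bcw^2/2-Cm$. Finally, $cw^2/2=(9c^2\varepsilon/4)^{1/3}$. Let $b\to1$. □

For $b=1$, $\delta_u$ is Hodges' rule, which replaces $X+\beta_0$ by zero when $|X+\beta_0|\le w$.

The corrected estimator $\delta_{u+av}$ has an atom at zero of $P_0$-mass $\asymp w\asymp\varepsilon^{1/6}$. Adding $1\{z\ne0\}$ to the loss raises $r$ by $1$ and raises the risk by $1-P_\theta(\delta=\theta)$. This new loss has $S(\varepsilon)\asymp\varepsilon^{1/6}$. Hence both upper exponents in Theorem 4.2(i) are attained.

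### 5.2. LINEX loss function

**Proposition 5.2.** *Let $\ell(z)=c_2(e^{c_1z}-c_1z-1)$ with $c_1\ne0$ and $c_2>0$. Then $S(\varepsilon)\sim(8c_2\varepsilon)^{1/2}$.*

*Proof.* We have $\beta_0=-c_1/2$, $c=c_1^2c_2$ and
$$k(z)=c_1c_2\{\phi(z-c_1/2)-\phi(z+c_1/2)\}.$$
Thus $\kappa=|c_1|c_2\,1_I*\phi$, where $I$ is the centered interval of length $|c_1|$.

Convolution with $\phi$ is injective on bounded functions. So $\nu$ is a tiling measure exactly when $\nu(s+I)=|c_1|$ for almost every $s$. This forces $\nu\{0\}\le|c_1|$. Equality holds when $\nu$ puts mass $|c_1|$ at each point of $c_1\mathbb Z$. Hence $A=|c_1|$, and Theorem 4.2(ii) applies. □

### 5.3. Power loss functions

**Proposition 5.3.** *Let $\ell(z)=c_1z_+^p+c_2z_-^p$ with $c_1,c_2,p>0$.*

*(i) If $c_1\ne c_2$, or if $p$ is not an even integer, then*
$$S(\varepsilon)\asymp\begin{cases}\varepsilon^{p/(2p+1)},&p\ge1,\\ \varepsilon^{(p+1)/(2p+4)},&0<p<1.\end{cases}$$

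*(ii) If $c_1=c_2$ and $p$ is an even integer, then $S(\varepsilon)\asymp\{\varepsilon\log(1/\varepsilon)\}^{1/2}$. For $p=2$,*
$$S(\varepsilon)\sim\pi^{-1}\{2r\varepsilon\log(1/\varepsilon)\}^{1/2}.$$

*Proof.* We use the functions $\chi$ and $J_w$ of Lemma A.2, which satisfy $KJ_w=\psi_w-\chi*\psi_w$.

(i) Define $w$ by $m=w^{2p+1}$ if $p\ge1$, and by $m=w^{p+2}$ if $p<1$. We must show that $S\asymp m/w$. Let $\psi$ be a smooth even probability density supported in $[-1,1]$, with $\psi(0)>0$.

*Lower bound.* Take $u=-bmJ_w$ with $b>0$ small and fixed. By (A.1), $\|u\|_\infty\to0$ and $|u'|\le Cb\le1/2$. Also
$$Qu(\theta)\le Cb^2m^2\omega(\theta)^2\int(J_w/\omega)^2(\theta+z)\,|z|^{p-1}e^{-z^2/8}\,dz.$$
For $p\ge1$, the integral is $O(w^{-1-2p})$. For $p<1$, splitting it at $|z|=w$ shows that it is $O(w^{-2-p})$. In both cases $Qu\le Cb^2m\omega^2$, so
$$e_u\le-bm\psi_w+Cbm\,\omega.$$
For small $b$, (3.7) and Lemma 3.3(ii) give $S\ge bm\psi(0)/w-Cm$.

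*Upper bound.* For $p\ge1$, use (4.3). For $p<1$, take $u$ from Lemma 3.2. Then
$$|\psi_w*u|=|\chi*\psi_w*u+J_w*Ku|\le C(\sqrt m+mw^{-1-p})\le Cw.$$
Monotonicity of $s-u(s)$ gives
$$(\psi_w*u)(s+w)-2w\le u(s)\le(\psi_w*u)(s-w)+2w.$$
Hence $|u|\le Cw$. Since $\|k(\cdot+h)-k\|_1\le C|h|^p$, we conclude that
$$|e_u(0)|\le|\psi_w*Ku(0)|+Cw\|k-\psi_w*k\|_1+Cw^2\le Cm/w.$$

(ii) Fix $0<\zeta<1$.

*Upper bound.* Put $w^{-2}=(1+\zeta)\log(1/m)$. In Lemma 3.2 choose $\hat\varrho$ supported in $[-1-\zeta,1+\zeta]$. Since $H$ is a polynomial times $e^{-\xi^2/2}$, (3.6) gives $|Ku-\varrho_w*Ku|\le m$ for small ε. Thus $F=Cm-\varrho_w*Ku$ satisfies $D\le F\le D+2Cm$ for a suitable $C$. Put
$$F_1(\theta)=F(\theta)\Big\{\frac{\sin(\zeta\theta/(2w))}{\zeta\theta/(2w)}\Big\}^2,\qquad\Omega=\frac{1+2\zeta}w.$$
Then $F_1\ge0$, and $\hat F_1$ vanishes for $|\xi|\ge\Omega$. Because $w\to0$, (3.5) gives $\int F_1\le(1+o(1))m$. Poisson summation now yields
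$$D(0)\le\sum_jF_1(2\pi j/\Omega)=\frac\Omega{2\pi}\int F_1.$$
Since $\zeta$ is arbitrary,
$$S(\varepsilon)\le(1+o(1))\frac m{2\pi}\{\log(1/m)\}^{1/2}.\tag{5.1}$$

*Lower bound.* Choose an even Schwartz probability density $\psi$ with $\hat\psi$ supported in $[-1,1]$ and $\psi(0)\ge(1-\zeta)/(2\pi)$. To obtain one, approximate $1_{[-1/2,1/2]}$ from inside by a smooth even function, square its inverse Fourier transform, and normalize.

Put $w^{-2}=(1-\zeta)\log(1/m)$ and $u=-bmJ_w$. By (A.2), both $u/\omega$ and $u'$ are uniformly $o(\sqrt m)$. Hence $Qu=o(m)\omega^2$, and
$$e_u=-bm\psi_w+2cba\chi+o(a)\omega.$$
Lemmas 3.4 and 3.3(ii) apply for small fixed $b>0$. They give $S\ge bm\psi(0)/w-Cm$, which proves the order.

For $p=2$, $H(\xi)=ic\xi e^{-\xi^2/2}$ has no nonzero real zero. Since $\int\chi=1$, every $b<1$ is then allowed, and (5.1) is asymptotically an equality. Here $c=2r$ and $m=4\sqrt{r\varepsilon}$, which gives the stated constant. □

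## Appendix

**Lemma A.1.** *Under Assumption A, $g'$ has exactly one zero $\beta_0$. It is negative to the left of $\beta_0$ and positive to the right, and (2.2) holds.*

*Proof.* We have
$$g'(\beta)/\phi(\beta)=\int e^{\beta z-z^2/2}\lambda(dz).$$
By (A3), $\lambda$ has nonzero positive and negative parts. Since $z\lambda(dz)\ge0$, the integral has a strictly positive derivative.

As $\beta\to\infty$, the integral tends to $\infty$ if $\lambda(0,\infty)>0$, and otherwise to $\lambda\{0\}>0$. Likewise it is eventually negative as $\beta\to-\infty$. Differentiation at its zero gives (2.2). □

**Lemma A.2.** *For a power loss, the real zeros of $H$ form a bounded set. Fix a real even Schwartz function $\chi$ such that $\hat\chi$ has compact support and equals $1$ near these zeros. For an even Schwartz probability density $\psi$ and $0<w\le1$, define*
$$\hat J_w(\xi)=\{1-\hat\chi(\xi)\}\hat\psi(w\xi)/H(\xi).$$
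*In case (i) of Proposition 5.3, $|H|+|H'|=O(|\xi|^{-p})$ and*
$$|J_w|\le Cw^{-1-p}\omega,\qquad|J_w'|\le Cw^{-2-p},\qquad\|J_w/\omega\|_2^2\le Cw^{-1-2p}.\tag{A.1}$$
*In case (ii), provided $\hat\psi$ is supported in $[-1,1]$,*
$$|J_w|/\omega+|J_w'|\le Cw^{-C}e^{1/(2w^2)}.\tag{A.2}$$

*Proof.* For a Schwartz function $f$ and $p>0$, the standard endpoint expansion [Erdélyi (1956)] states that
$$\int_0^\infty z^{p-1}f(z)e^{i\xi z}dz=\{\Gamma(p)e^{i\pi p/2}f(0)+o(1)\}\xi^{-p}\qquad(\xi\to\infty).$$
Therefore
$$\xi^pH(\xi)\to\Gamma(p+1)\phi(\beta_0)(c_1e^{i\pi p/2}-c_2e^{-i\pi p/2}),$$
and $H^{(j)}(\xi)=O(|\xi|^{-p-j})$. The limit is nonzero exactly in case (i). In that case, for every $N$,
$$|\hat J_w|+|\hat J_w''|\le C_N(1+|\xi|)^p(1+w|\xi|)^{-N}.$$
The Fourier transform of $J_w/\omega$ is $\hat J_w-\hat J_w''$. Inversion and Plancherel's theorem give (A.1).

In case (ii), $H$ is a nonzero polynomial times $e^{-\xi^2/2}$, and $\hat J_w$ is supported in $[-1/w,1/w]$. Inversion gives (A.2). □
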